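\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{cleveref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathsf U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Sh}{\mathcal S}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
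\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\title{Statistical-Query Hardness of Learning Polytopes\\
with Few Facets from Uniform Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that no efficient statistical-query (SQ) algorithm learns polytopes
with polynomially many facets from uniform random points. This settles, in the
SQ model, a problem of Goyal and Rademacher (2009) that goes back to Frieze,
Jerrum, and Kannan (1996). Simplices in $\R^n$, which have $n+1$ facets, are
learnable in polynomial time. With $n+n^\delta$ facets, for any fixed
$\delta>0$, even total variation error $99/100$ requires a query count or
inverse tolerance of $n^{\Omega(\log n/(\log\log n)^3)}$. The same bound holds
for estimating the volume of a polytope with $n^{1+\delta}$ facets within a
factor $e^{n/\log n}$, although the covariance matrix determines the volume
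within $e^{O(n)}$.
Both results come from two random polytopes in $\R^d$ that statistical queries
cannot tell from a single rotation-invariant distribution, and whose volumes
differ by a factor $e^{\Omega(d/\log d)}$. We build them from a convex
counterpart of the rare monotone gates of Foroughmand-Araabi and Goliaei, placed
on nearly orthogonal subspaces that form a design.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Frieze, Jerrum, and Kannan~\cite{FJK96} raised the problem of learning a convex
body $P\subset\R^n$ from independent samples of its uniform distribution
$\U_P$. They gave a polynomial-time algorithm for parallelepipeds, which
Nguyen and Regev~\cite{NR09} later simplified, and asked about other bodies.
Anderson, Goyal, and Rademacher~\cite{AGR13} solved the case of simplices. These
algorithms recover the facets from moments of order at most four.

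For general convex bodies the obstruction is a lack of information. Goyal and
Rademacher~\cite{GR09} proved that learning needs $2^{\Omega(\sqrt n)}$ points.
Eldan~\cite{Eld11}, answering a question of Lov\'asz, proved that for some
$\eps>0$ a sample of $e^{n^\eps}$ points does not determine the volume within a
factor $e^{n^\eps}$. Such bounds cannot hold for polytopes with $\poly(n)$
facets, which are approximately determined by $\poly(n)$ points. Goyal and
Rademacher therefore asked whether these polytopes can also be learned in
polynomial time~\cite[concluding problem]{GR09}; see also~\cite{AGR13}.

Hardness results for intersections of halfspaces do not answer this question.
Those of Klivans and Sherstov~\cite{KS07} and Tiegel~\cite{Tie24} use specially
chosen input distributions, and that of Hsu et al.~\cite{HSSV22} uses
adversarial label noise. Here the polytope determines the distribution, and
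there is no noise. A similar obstacle was recently overcome for monotone DNF by
Foroughmand-Araabi and Goliaei~\cite{FG26}. They construct a gate that fires
rarely and whose effect on low-order moments imitates a small change of bias.
When many copies act on hidden blocks, the blocks become invisible to
statistical queries.

We carry this idea over to convex geometry and answer the question of Goyal and
Rademacher in the negative for SQ algorithms. To our knowledge, no
superpolynomial lower bound for the problem was known, in this model or any
other. Our bounds are unconditional, but they do not cover algorithms that use
their samples in other ways than through averages.

\subsection{Lower bounds for learning and for volume}

An \emph{SQ algorithm}~\cite{Kea98,FGRVX17} accesses $P$ by choosing a
measurable function $g:\R^n\to[-1,1]$ and receiving a number within $\tau$ of
$\int g\,d\U_P$. We call $\tau$ the tolerance and write $Q$ for the maximum
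number of queries. The algorithm may be adaptive, randomized, and
computationally unbounded. It must succeed for every oracle whose answers
respect the tolerance. Logarithms are natural throughout.

\begin{theorem}[Main lower bound for learning polytopes]\label{thm:main}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all sufficiently
large $n$, some random polytope $P\subset\R^n$ with at most $n+n^\delta$ facets
has the following property. Every SQ algorithm that, with probability at least
$2/3$, outputs a probability measure $\mathcal D$ with
$\TV(\mathcal D,\U_P)\le99/100$ satisfies
\begin{equation}\label{eq:main}
 \max\{Q,1/\tau\}\ge n^{c_\delta\log n/(\log\log n)^3}.
\end{equation}
\end{theorem}

The hypothesis $\mathcal D$ is arbitrary. In particular, the theorem applies to
an algorithm that outputs a set $P'$ with
$\vol(P\triangle P')\le0.99\vol(P)$, by taking $\mathcal D=\U_{P'}$. Our second
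result concerns Lov\'asz's question for polytopes with few facets.

\begin{theorem}[Lower bound for volume]\label{thm:volume}
Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. Suppose that an SQ
algorithm estimates the volume of every polytope in $\R^n$ with at most
$n^{1+\delta}$ facets within a factor $e^{n/\log n}$, with probability at least
$2/3$. Then it satisfies \cref{eq:main} for some $c_\delta>0$. For every fixed
$\alpha>1/2$, achieving a factor $e^{n/(\log n)^\alpha}$ still requires
$\max\{Q,1/\tau\}=n^{\omega(1)}$.
\end{theorem}

\begin{remark}
The hard polytopes contain the unit ball and lie in a ball of radius $O(n)$, so
their covariance matrices can be estimated with polynomial resources. By the
slicing theorem of Klartag and Lehec~\cite{KL25}, the square root of the
determinant of the covariance matrix is within a factor $e^{O(n)}$ of the
volume. The exponent of the approximation factor in \cref{thm:volume} is
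therefore optimal up to a factor $(\log n)^{1/2+o(1)}$ for such polytopes.
\end{remark}

\subsection{Pseudospherical polytopes}

Call a random convex body $K$ \emph{$\eps$-concentrated at} a probability
measure $\mu$ if, for every fixed measurable $g$ with values in $[-1,1]$,
\[
 \Prb_K\Bigl(\Bigl|\int g\,d\U_K-\int g\,d\mu\Bigr|>\eps\Bigr)\le\eps .
\]
Both lower bounds follow from the next theorem by taking Cartesian products.

\begin{theorem}[Pseudospherical polytopes]\label{thm:sphere}
There are absolute constants $c_1>0$ and $C_1\ge1$ such that the following holds
for all sufficiently large $d$, with $\Delta=d^{-c_1\log d/\log\log d}$. There
are a rotation-invariant probability measure $\mu$ on $\R^d$, positive numbers
$Z^+\ge e^{c_1d/\log d}Z^-$, and random polytopes $K^+,K^-\subset\R^d$ such
that, for either sign:
\begin{enumerate}
\item[(a)] $K^\pm$ has at most $d^{C_1\log\log d}$ facets and lies between the
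balls of radii $1$ and $2d$ about the origin;
\item[(b)] $K^\pm$ is $\Delta$-concentrated at $\mu$;
\item[(c)] $|\vol(K^\pm)/Z^\pm-1|\le\Delta$ with probability at least
$1-\Delta$;
\item[(d)] for each fixed probability measure $\mathcal D$, we have
$\TV(\mathcal D,\U_{K^\pm})\ge1-\Delta$ with probability at least $1-\Delta$.
\end{enumerate}
\end{theorem}

\section{Proof overview}\label{sec:overview}

A \emph{gate} is a polyhedron $G\subset\R^m$, with $m=\poly(\log d)$, whose
complement has Gaussian measure of order $p=1/\poly(d)$. We require that
polynomials of degree at most $t=\Theta(\log d/\log\log d)$ cannot distinguish
$\one_G$ from a function $e^{-pq}$, where $q$ is a polynomial in $|x|^2$. The
literal analogue of~\cite{FG26} would take $q$ affine. Copies of $G$ on
orthogonal subspaces would then imitate a global change of variance. Convexity
stands in the way: by Ehrhard's inequality~\cite{Ehr83}, the mass removed by a
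rare convex gate is a markedly convex function of the scale. We use this
observation only as motivation for taking $q$ quadratic.

A quadratic profile exposes the subspace of each gate through fourth moments.
To cancel this signal we put gates on $d^9$ subspaces of $\R^d$ that form a
weighted design, so that their profiles add up to a function of $|x|$ alone. The
gates are now dependent, but any polylogarithmic number of their subspaces are
nearly orthogonal. As in~\cite[Section~4]{FG26}, Bonferroni's inequalities let
us consider only such small groups. The intersection $F$ of all the gates then
has negligible spherical harmonics of low positive degree.

Next we intersect $\Theta(d/\log d)$ random rotations of $F$. This confines the
volume to a thin shell, where a second-moment calculation gives concentration.
Changing the constant term of $q$ changes the volume exponentially but leaves
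$\mu$ unchanged. This last stage follows the plan of Eldan~\cite{Eld11}, who
intersected random rotations of bodies of revolution and arranged for two
radial profiles to differ by a constant. The use of moment matching with random
rotations for SQ lower bounds is due to Diakonikolas, Kane, and
Stewart~\cite{DKS17}.

We construct the gate in the three stages used in~\cite[Sections~6--8]{FG26}.
From that paper come the Gamma integral and its correction by Markov's
inequality (\cref{sec:mixture}), the combination of a rare trigger with a random
pool (\cref{sec:cuts}), and the calibration of paired lists by a fixed-point
theorem (\cref{sec:calibration}). Its Boolean conjunction of trigger and pool
does not preserve convexity. We instead add a linear trigger to a maximum of
random affine functions, a relative of Nazarov's random
polytopes~\cite{Naz03}. This changes the available profiles and the controls,
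so we prove every step from the beginning.

\section{From concentration to SQ hardness}\label{sec:reference}

We use the standard reference-oracle argument; compare
\cite[Section~3]{FG26}. Given a probability measure $\mu$, the \emph{reference
output} of an algorithm is what it returns when each query $g$ is answered by
$\int g\,d\mu$. If that run exceeds $Q$ queries or gives no output, we assign it
a fixed default output.

\begin{lemma}\label[lemma]{lem:reference}
Let $P$ be $\eps$-concentrated at $\mu$, and let $\tau\ge\eps$. There is a valid
oracle for $P$ under which every algorithm with $Q$ queries returns its
reference output with probability at least $1-Q\eps$. The reference output is
independent of $P$.
\end{lemma}
\begin{proof}
The oracle answers $\int g\,d\mu$ if this is within the tolerance, and
$\int g\,d\U_P$ otherwise. Once the algorithm's random seed is fixed, the
reference run consists of at most $Q$ fixed queries. For each of them, the first
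answer is unavailable with probability at most $\eps$. Take a union bound and
average over the seed.
\end{proof}

\begin{lemma}\label[lemma]{lem:product}
If $P_1,\ldots,P_B$ are independent and $P_i$ is $\eps_i$-concentrated at
$\mu_i$, then $P_1\times\cdots\times P_B$ is $(\sum_i\eps_i)$-concentrated at
$\mu_1\otimes\cdots\otimes\mu_B$.
\end{lemma}
\begin{proof}
Replace $\U_{P_i}$ by $\mu_i$ one factor at a time. Step $i$ changes the
integral of $g$ by $\int g_i\,d\mu_i-\int g_i\,d\U_{P_i}$, where $g_i$ is the
average of $g$ over the other factors. The function $g_i$ takes values in
$[-1,1]$ and is independent of $P_i$, so a union bound applies.
\end{proof}

\section{Constructing hard polytopes by random rotations}\label{sec:rotations}

From now on $w$ is a sufficiently large integer, and implied constants are
absolute. Let $\gamma_m$ be the standard Gaussian measure on $\R^m$. For a small
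absolute constant $c_0>0$, fixed in \cref{sec:calibration}, put
\begin{equation}\label{eq:parameters}
 m=w^6,\qquad t=\Bigl\lfloor\frac{c_0w}{\log w}\Bigr\rfloor,\qquad
 z(x)=\frac w2\Bigl(\frac{|x|^2}m-1\Bigr),\qquad q_b(z)=b+3z+4z^2,
\end{equation}
where $x\in\R^m$ and $b\in\{2,5/2\}$. Note that $q_b>0$ everywhere and that
$\int q_b(z(x))\,d\gamma_m=b+2w^2/m\le3$.

\begin{definition}\label[definition]{def:contact}
A polyhedron $G\subseteq\R^m$ has \emph{$(p,b)$-radial contact} if, for every
polynomial $f$ of degree at most $t$,
\begin{equation}\label{eq:contact}
 \int_G f\,d\gamma_m=\int f(x)\,e^{-p\,q_b(z(x))}\,d\gamma_m(x).
\end{equation}
\end{definition}

Taking $f=1$ gives $\gamma_m(G^c)\le3p$. In the rest of this section $d$ is
large, $w=\lceil6000\log d\rceil$, and $N=d^9$. We use the standard bound
$\Prb(|\eta|>a)\le2e^{-ka^2/2}$ for a coordinate $\eta$ of a uniform unit vector
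in $\R^k$.

\begin{lemma}\label[lemma]{lem:design}
There are $m\times d$ matrices $A_1,\ldots,A_N$ with orthonormal rows, and
weights $\omega_j\in[1/2,3/2]$ of average $1$, with the following properties.
Rows of different matrices have inner product at most $d^{-1/3}$ in absolute
value. For every $x\in\R^d$ and both values of $b$,
\begin{equation}\label{eq:design}
 \frac1N\sum_{j=1}^N\omega_j\,q_b(z(A_jx))=b+\bar q(|x|^2/d),
\end{equation}
where
\[
 \bar q(u)=\frac{3w}2(u-1)+w^2\bigl((u-1)^2+vu^2\bigr),\qquad
 v=\frac{2(d-m)}{m(d+2)}.
\]
\end{lemma}
\begin{proof}
Let $A,A_1,\ldots,A_N$ be independent uniformly random matrices with orthonormal
rows. The first property holds with probability $1-o(1)$ by a union bound. The
ratio $|Ax|^2/|x|^2$ has law $\mathrm{Beta}(m/2,(d-m)/2)$. Thus $|Ax|^2/m$ has
mean $u=|x|^2/d$ and variance $vu^2$, and the right side of \cref{eq:design} is
$\E q_b(z(Ax))$.

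The functions $1$, $A\mapsto|Ax|^2$, and $A\mapsto|Ax|^4$, for $x\in\R^d$, span
a space of dimension $D_0\le2d^4$. Let $\Phi(A)\in\R^{D_0}$ list an orthonormal
basis of this space. The space is invariant under the transitive action of
$O(d)$, so $|\Phi(A)|^2=D_0$ for all $A$. Put
\[
 \Sigma=\frac1N\sum_j\Phi(A_j)\Phi(A_j)^{\mathsf T},\qquad
 e=\frac1N\sum_j\Phi(A_j)-\E\Phi(A).
\]
Then $\E\norm{\Sigma-I}_{\mathrm{HS}}^2\le D_0^2/N=o(1)$ and
$\E[D_0|e|^2]\le D_0^2/N=o(1)$. Hence, with probability $1-o(1)$, all the
weights $\omega_j=1-\ip{\Sigma^{-1}e}{\Phi(A_j)}$ lie in $[1/2,3/2]$. They
satisfy $N^{-1}\sum_j\omega_j\Phi(A_j)=\E\Phi(A)$ exactly, which gives the
remaining claims.
\end{proof}

Fix these matrices and weights, and set
\[
 \Lambda=\frac{d/2-1}{\bar q'(1)}=(1+o(1))\frac d{3w},\qquad
 M=\lceil\Lambda\rceil,\qquad
 p_j=\frac{\Lambda\omega_j}{MN}=\Theta(d^{-9}).
\]
In particular $\sum_jp_j\le1$. Fix $b$, and \emph{assume for the rest of this
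section that $G_j$ is a polyhedron with $(p_j,b)$-radial contact for each $j$}.
Define
\begin{align*}
 F&=\{x\in\R^d:A_jx\in G_j\text{ for all }j\},\\
 h(x)&=\exp\Bigl(-\frac\Lambda M\bigl(b+\bar q(|x|^2/d)\bigr)\Bigr),\\
 \Sh&=\{x\in\R^d:\bigl||x|^2/d-1\bigr|\le d^{-1/4}\}.
\end{align*}
On the shell $\Sh$ we have $\bar q(|x|^2/d)=o(1)$, and so $e^{-3}\le h\le1$.

\begin{lemma}\label[lemma]{lem:layer}
Let $X$ be uniform on a sphere $\{|x|=\rho\}\subset\Sh$. For every unit vector
$y$ and integer $0\le\ell\le t/2$,
\[
 \E\bigl[(\one_F(X)-h(X))\ip y{X/\rho}^\ell\bigr]=O(d^{-t/32}).
\]
\end{lemma}
\begin{proof}
Write $Y=\ip y{X/\rho}^\ell$, $I_j=\one_{\{A_jX\notin G_j\}}$, and
$r_j=1-e^{-p_jq_b(z(A_jX))}\in[0,1]$. Then $\one_F(X)=\prod_j(1-I_j)$, and
$h(X)=\prod_j(1-r_j)$ by \cref{eq:design}. Let $L=w^2$. For $J\subseteq[N]$ with
$1\le|J|\le L$, put $\Xi_J=\prod_{j\in J}I_j-\prod_{j\in J}r_j$. We claim that
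\begin{equation}\label{eq:tuple}
 |\E[Y\Xi_J]|\le O(d^{-t/32})\prod_{j\in J}3p_j .
\end{equation}

Form a matrix $A$ with $k=|J|m+1\le2w^8$ rows. These are the rows of the $A_j$
for $j\in J$, and one unit vector orthogonal to them, chosen so that $y$ lies in
the row span. The Gram matrix $\Sigma=AA^{\mathsf T}$ satisfies
$\norm{\Sigma-I}_{\mathrm{op}}\le kd^{-1/3}\le d^{-1/4}$. Both $\Xi_J$ and $Y$
are functions of $\xi=AX\in\R^k$, and $Y$ is the $\ell$-th power of a linear
form of norm at most $2/\rho$.

Under $\gamma_k$ the blocks of $\xi$ are independent. Applying
\cref{eq:contact} to each block of a monomial shows that $\Xi_J$ is orthogonal
in $L^2(\gamma_k)$ to all polynomials of degree at most $t$. Moreover
$\norm{\Xi_J}_{L^1(\gamma_k)}\le2\prod_{j\in J}3p_j$.

The actual density of $\xi$ with respect to $\gamma_k$ is
\[
 W(\xi)=W_0\Bigl(1-\frac{\xi^{\mathsf T}\Sigma^{-1}\xi}{\rho^2}
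        \Bigr)_+^{(d-k-2)/2}e^{|\xi|^2/2},\qquad
 W_0=\frac{2^{k/2}\,\Gamma(d/2)}
          {\Gamma((d-k)/2)\,\rho^k\sqrt{\det\Sigma}}=O(1).
\]
Fix $\xi$ in the ball $\mathcal B=\{|\xi|^2\le d^{1/8}\}$, and multiply both
quadratic forms in this formula by a complex variable $\zeta$, dropping the
positive part. The result is analytic on $|\zeta|\le d^{1/8}$. Since
$(d-k-2)\xi^{\mathsf T}\Sigma^{-1}\xi/\rho^2=(1+O(d^{-1/4}))|\xi|^2$, its modulus
there is at most
\[
 W_0\exp\bigl(O(d^{-1/4}|\zeta||\xi|^2+|\zeta|^2|\xi|^4/d)\bigr)=O(1).
\]
The coefficient $W_i(\xi)$ of $\zeta^i$ is a homogeneous polynomial of degree
$2i$. By Cauchy's estimate it is $O(d^{-i/8})$ on $\mathcal B$. Thus
$T=\sum_{i\le t/4}W_i$ satisfies $|W-T|=O(d^{-t/32})$ on $\mathcal B$, and by
homogeneity $|T|=O((1+|\xi|)^{t/2})$ everywhere. The polynomial $YT$ has degree
at most $t$, so $\int YT\,\Xi_J\,d\gamma_k=0$. Therefore
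\[
 \E[Y\Xi_J]=\int_{\mathcal B}Y(W-T)\Xi_J\,d\gamma_k
   +\E[Y\Xi_J\one_{\{\xi\notin\mathcal B\}}]
   -\int_{\mathcal B^c}YT\,\Xi_J\,d\gamma_k .
\]
The first term obeys the bound in \cref{eq:tuple}, because $|Y|\le1$ on
$\mathcal B$. Under either law of $\xi$, the set $\mathcal B^c$ has probability
at most $2k\exp(-d^{1/8}/(4k))$. We also have
$\int(1+|\xi|)^{2t}d\gamma_k\le e^{O(w)}$. By Cauchy--Schwarz, the other two
terms are at most $\exp(-d^{1/9})$ in absolute value. The right side of
\cref{eq:tuple} is at least $e^{-O(w^3)}$, so the claim follows.

Summing \cref{eq:tuple} and using $\prod_j(1+3p_j)\le e^3$ gives
\begin{equation}\label{eq:tuple-sum}
 \sum_{1\le|J|\le L}|\E[Y\Xi_J]|=O(d^{-t/32}).
\end{equation}
For $a_j\in[0,1]$, Bonferroni's inequalities state that
\[
 \Bigl|\prod_j(1-a_j)-\sum_{|J|<L}(-1)^{|J|}\prod_{j\in J}a_j\Bigr|
 \le\sum_{|J|=L}\prod_{j\in J}a_j .
\]
For $a_j=r_j$, the right side is at most $3^L/L!\le e^{-w^2}\le d^{-t/32}$,
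since $\sum_jr_j\le-\log h\le3$. For $a_j=I_j$, its expectation is then
$O(d^{-t/32})$ by \cref{eq:tuple-sum} with $\ell=0$. Subtract the two
expansions, multiply by $Y\in[-1,1]$, and apply \cref{eq:tuple-sum} again.
\end{proof}

Let $O_1,\ldots,O_M$ be independent Haar-random orthogonal matrices, and define
\begin{equation}\label{eq:K}
 K=[-2\sqrt d,2\sqrt d]^d\cap\bigcap_{i=1}^MO_iF,\qquad
 H=h^M,\qquad Z_b=\int_{\R^d}H,\qquad d\mu=\frac{H\,dx}{Z_b}.
\end{equation}
The cube contains $\Sh$. The parameter $b$ enters $H$ only through the factor
$e^{-\Lambda b}$. Hence $\mu$ does not depend on $b$, and
$Z_2/Z_{5/2}=e^{\Lambda/2}$.

\begin{lemma}\label[lemma]{lem:variance}
For $x\in\Sh$ we have $\Prb(x\in K)\le2H(x)$. For every measurable
$g:\Sh\to[-1,1]$,
\[
 \E\Bigl(\int_{\Sh}g\,(\one_K-H)\,dx\Bigr)^2\le d^{-t/600}Z_b^2 .
\]
\end{lemma}
\begin{proof}
We recall three facts about spherical harmonics~\cite[Chapter~2]{AH12}. Let
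$P_\ell$ be the Gegenbauer polynomial of $S^{d-1}$ with $P_\ell(1)=1$. First,
the degree-$\ell$ component of $f\in L^2(S^{d-1})$ is
$f^{(\ell)}(y)=N_\ell\E_\theta[f(\theta)P_\ell(\ip y\theta)]$, where
$N_\ell\le d^\ell$. Second, for unit vectors $\theta,\theta'$ and a Haar-random
matrix $O$,
\[
 \E[f(O\theta)f'(O\theta')]
   =\sum_\ell\ip{f^{(\ell)}}{f'^{(\ell)}}P_\ell(\ip\theta{\theta'}).
\]
Third, $P_\ell(a)=\E(a+\mathrm i\sqrt{1-a^2}\,\eta)^\ell$, where $\eta$ is a
coordinate of a uniform point of $S^{d-2}$. Expanding the last formula shows
that the absolute values of the coefficients of $P_\ell$ sum to at most
$3^\ell$. With $s=\lfloor t/100\rfloor$, it also gives
\[
 |P_\ell(a)|\le\beta(a):=\E\min\{1,a^2+\eta^2\}^{s/2}\qquad(\ell>s).
\]

For a sphere of radius $\rho$ in $\Sh$, let
$f_\rho(\theta)=(\one_F-h)(\rho\theta)\in[-1,1]$. By \cref{lem:layer},
\[
 \sum_{\ell\le s}\|f_\rho^{(\ell)}\|_\infty
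   \le(s+1)(3d)^s\,O(d^{-t/32})\le\eps_1:=d^{-t/50}.
\]
Let $x,x'\in\Sh$, and let $a$ be the cosine of the angle between them. The facts
above give
\[
 |\Prb(x\in OF)-h(x)|\le\eps_1,\qquad
 |\Prb(x,x'\in OF)-h(x)h(x')|\le3\eps_1+\beta(a).
\]
The rotations are independent and $h\ge e^{-3}$, so
\begin{equation}\label{eq:two-point}
 \abs{\frac{\Prb(x\in K)}{H(x)}-1}=O(M\eps_1),\qquad
 \abs{\frac{\Prb(x,x'\in K)}{H(x)H(x')}-1}
   \le e^{e^6M(3\eps_1+\beta(a))}-1 .
\end{equation}
This proves the first assertion.

Expand the square in the second assertion and use that $H$ is radial. After
division by $Z_b^2$, the expectation is at most
\[
 O(M\eps_1)+\E_a\bigl[e^{e^6M(3\eps_1+\beta(a))}-1\bigr],
\]
where $a$ is a coordinate of a uniform point of $S^{d-1}$. If
$|a|\le d^{-1/4}$, then
\[
 \beta(a)\le(2d^{-1/2})^{s/2}+\Prb(|\eta|>d^{-1/4})\le d^{-t/500},
\]
so this range contributes $O(Md^{-t/500})$. For every $a$ we have
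$\beta(a)\le a^2+1/(d-1)$. Since $M=o(d)$, the integrand is at most
$2e^{da^2/4}$. The density of $a$ is at most $\sqrt d\,e^{-(d-3)a^2/2}$, so the
range $|a|>d^{-1/4}$ contributes at most $e^{-\sqrt d/5}$. The total is at most
$d^{-t/600}$.
\end{proof}

So far we know nothing about $K$ outside $\Sh$. Convexity supplies the missing
bound. Put $\eps=d^{-t/1800}$, let
\[
 \rho_i=\sqrt d\,\bigl(1+(2i-3)d^{-1/4}/8\bigr)\qquad(i=0,1,2,3),
\]
and let $\Sh_0=\{\rho_1<|x|\le\rho_2\}$. All four spheres lie in $\Sh$.

\begin{lemma}\label[lemma]{lem:shell}
We have $\mu(\Sh_0)\ge1-\eps$. With probability at least $1-2\eps$,
\[
 |\vol(K\cap\Sh_0)-Z_b|\le2\eps Z_b
 \qquad\text{and}\qquad
 \vol(K\setminus\Sh_0)=O(d\eps)Z_b .
\]
\end{lemma}
\begin{proof}
Under $\mu$, the variable $u=|x|^2/d$ has density proportional to
$e^{-\Psi(u)}$, where $\Psi(u)=\Lambda\bar q(u)-(d/2-1)\log u$. The choice of
$\Lambda$ gives $\Psi'(1)=0$, and $\Psi''\ge2\Lambda w^2\ge d$. On each side of
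$1$, the ratio of this density to that of $N(1,1/d)$ decreases with $|u-1|$.
Hence $\Prb(|u-1|\ge a)\le e^{-da^2/2}$, and
$\mu(\Sh_0^c)\le e^{-\sqrt d/50}\le\eps$.

By \cref{lem:variance} and Chebyshev's inequality, each fixed $g:\Sh\to[-1,1]$
satisfies
\begin{equation}\label{eq:chebyshev}
 \Bigl|\int_{K\cap\Sh}g\,dx-Z_b\int_{\Sh}g\,d\mu\Bigr|\le\eps Z_b
 \quad\text{with probability at least }1-\eps .
\end{equation}
Let $V(\rho)=\vol(K\cap\{|x|\le\rho\})$ and $V_i=V(\rho_i)$. Apply
\cref{eq:chebyshev} to the indicators of $\Sh_0$ and $\Sh\setminus\Sh_0$. With
probability at least $1-2\eps$,
\[
 |V_2-V_1-Z_b|\le2\eps Z_b,\qquad (V_1-V_0)+(V_3-V_2)\le2\eps Z_b .
\]
By the Brunn--Minkowski inequality $V$ is log-concave, and the $\rho_i$ are
equally spaced. Thus $V_0V_2\le V_1^2$, or equivalently
$V_0(V_2-V_1)\le V_1(V_1-V_0)$. This yields
$(1-2\eps)V_0\le2\eps(V_0+2\eps Z_b)$, so $V_0\le\eps Z_b$. Since
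$(2d-\rho_2)/(\rho_3-\rho_2)\le d$, log-concavity also gives
\[
 \vol(K)=V(2d)\le V_2(V_3/V_2)^d\le V_2(1+4\eps)^d .
\]
These two bounds imply the last assertion.
\end{proof}

\section{The convex-gate theorem and the main lower bounds}\label{sec:combining}

The following theorem supplies the gates assumed in \cref{sec:rotations}. Its
proof occupies \cref{sec:mixture,sec:cuts,sec:calibration}.

\begin{theorem}[Rare convex gate theorem]\label{thm:gate}
There is an absolute constant $c_0>0$ in \cref{eq:parameters} with the following
property. For all sufficiently large $w$, every $b\in\{2,5/2\}$, and every
$p\in[e^{-w/500},e^{-w/1000}]$, some intersection of $e^{O(w\log w)}$ closed
halfspaces in $\R^m$ has $(p,b)$-radial contact.
\end{theorem}

\begin{proof}[Proof of \cref{thm:sphere} assuming \cref{thm:gate}]
For $w=\lceil6000\log d\rceil$, the numbers $p_j=\Theta(d^{-9})$ lie in the
range of \cref{thm:gate}. Let $(K^+,Z^+)$ and $(K^-,Z^-)$ be given by
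\cref{eq:K} with $b=2$ and $b=5/2$, respectively. Then
$Z^+/Z^-=e^{\Lambda/2}=e^{\Omega(d/\log d)}$.

Each body has at most $2d+MNe^{O(w\log w)}=d^{O(\log\log d)}$ facets. Every
halfspace defining $G_j$ has Gaussian measure $1-o(1)$ and therefore contains
the unit ball. Since each $A_j$ is a contraction, $K$ contains the unit ball
too. The cube lies in the ball of radius $2d$. This proves (a).

\Cref{lem:shell} gives (c) with $O(d\eps)$ in place of $\Delta$. Combining it
with \cref{eq:chebyshev} for $g\one_{\Sh_0}$ gives (b) with the same error. For
(d), \cref{lem:variance} gives
\[
 \E\,\mathcal D(K\cap\Sh_0)\le2\sup_{\Sh_0}H\le2e^{-\Lambda}\le\eps^2 .
\]
So, with probability at least $1-3\eps$, the set $K\cap\Sh_0$ has measure at
most $\eps$ under $\mathcal D$ and $1-O(d\eps)$ under $\U_K$. Finally,
$t=\Theta(\log d/\log\log d)$, so all these errors are below $\Delta$ when $c_1$
is small enough.
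\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
Apply \cref{thm:sphere} with
\begin{equation}\label{eq:d-choice}
 d=\Bigl\lfloor\exp\Bigl(\frac{\delta\log n}{2C_1\log\log n}\Bigr)\Bigr\rfloor .
\end{equation}
Then $K^\pm$ has at most $n^{\delta/2}$ facets, and
$\log(1/\Delta)=\Omega_\delta((\log n)^2/(\log\log n)^3)$. Let $S\subset\R^{n-d}$
be a fixed regular simplex circumscribed about the unit ball, and put
$P=K^+\times S$. This polytope has at most $n+n^\delta$ facets. By
\cref{lem:product}, it is $\Delta$-concentrated at $\mu\otimes\U_S$.

The reference output is independent of $P$, and taking a marginal does not
increase total variation distance. By (d), the reference output is within
$99/100$ of $\U_P$ with probability at most $\Delta$. If $\tau\ge\Delta$,
\cref{lem:reference} therefore bounds the success probability by $(Q+1)\Delta$.
Hence $\max\{Q,1/\tau\}\ge1/(3\Delta)$.
\end{proof}

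\begin{proof}[Proof of \cref{thm:volume}]
Take $d$ as in \cref{eq:d-choice} and $B=\lfloor n/d\rfloor$. Let $P^\pm$ be the
product of $B$ independent copies of $K^\pm$ and the cube $[-1,1]^{n-Bd}$. Both
random polytopes have at most $n^{1+\delta}$ facets. By \cref{lem:product}, they
are $n\Delta$-concentrated at the same measure.

By (c), with probability at least $1-n\Delta$ the volume of $P^\pm$ is within a
factor $2$ of $2^{n-Bd}(Z^\pm)^B$. The ratio of these two values is
$e^{\Omega(n/\log d)}$, which exceeds $4e^{2n/\log n}$. Thus no number is within
a factor $2e^{n/\log n}$ of both. For one of the signs, the reference output is
this close with probability at most $1/2$. If $\tau\ge n\Delta$, the algorithm
succeeds on that sign with probability at most $1/2+(Q+1)n\Delta$. Hence
$\max\{Q,1/\tau\}\ge1/(10n\Delta)$, which gives \cref{eq:main}.

For the last assertion, fix $1/2<\alpha'<\min\{\alpha,1\}$ and repeat the
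argument with $d=\lfloor\exp((\log n)^{\alpha'})\rfloor$. Now $K^\pm$ has
$n^{o(1)}$ facets, $\Delta=n^{-\omega(1)}$, and the ratio of the two values is
$\exp(\Omega(n/(\log n)^{\alpha'}))$.
\end{proof}

\section{Constructing positive mixtures with a quadratic profile}
\label{sec:mixture}

For $c>1$ and $\lambda\ge0$, define
\begin{equation}\label{eq:k}
 k_\lambda(z)=1+\int_0^\infty e^u\bigl(1-e^{-\lambda e^{c(z-u)}}\bigr)\,du .
\end{equation}
The next section realizes $e^zk_\lambda(z)$ as the profile of a family of
polyhedral cuts. Here we express $q_b$ as a positive mixture of these profiles.

\begin{lemma}\label[lemma]{lem:mixture}
For large $w$ and $b\in\{2,5/2\}$, there are $c=\Theta(\log w)$ and a positive
measure $\pi$ on $[0,w^2]$, of total mass at most $3$ and with
$\pi(\{0\})\ge1/2$, such that
\[
 e^z\int k_\lambda(z)\,d\pi(\lambda)=q_b(z)+O(e^{-w})\qquad(|z|\le1/w).
\]
\end{lemma}
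\begin{proof}
Integration by parts and the substitution $r=\lambda e^{-cu}$ give
\begin{equation}\label{eq:k-identities}
 k_\lambda(z)-k_\lambda'(z)=e^{-\lambda e^{cz}},\qquad
 k_\lambda'(0)=\int_0^\lambda(\lambda/r)^{1/c}e^{-r}\,dr .
\end{equation}
Put $\Phi(z)=e^{-z}q_b(z)$ and
\[
 \Psi(z)=\Phi(z)-\Phi'(z)=e^{-z}(2b-3-2z+8z^2).
\]
Then $\Psi(0)\ge1$, $-\Psi'(0)\in\{3,4\}$, and $\Phi(0)-\Psi(0)\ge1/2$. Fix an
absolute constant $s_0\in(0,1/10]$ such that $\Psi\ge3/4$ and
$2\le-\Psi'\le9/2$ on $[-s_0,s_0]$. Set $c=10(\log w)/s_0$. For $|z|\le1/w$, the
number $y=e^{cz}$ lies in $[1/2,2]$.

We first represent $\Psi$ by a signed measure. With $s=-(\log\lambda)/c$, the
Gamma integral reads
\[
 e^{-az}=\int_0^\infty e^{-\lambda y}\,
   \frac{ae^{-as}}{\Gamma(1+a/c)}\,\frac{d\lambda}{c\lambda}\qquad(a>0).
\]
Applying $2b-3+2\partial_a+8\partial_a^2$ at $a=1$ gives
\[
 \Psi(z)=\int_0^\infty e^{-\lambda y}\,d\pi_*(\lambda),\qquad
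 d\pi_*=f_c(s)\frac{d\lambda}{c\lambda}.
\]
Here $e^sf_c(s)$ is a quadratic polynomial whose coefficients converge, as
$c\to\infty$, to those of $-e^s\Psi'(s)$. Consequently, for large $w$:
\begin{itemize}
\item $1\le f_c(s)\le5$ when $w^{-10}\le\lambda\le w^{10}$;
\item $\pi_*((0,w^{-10}])=\Psi(s_0)+o(1)>1/2$;
\item $|\pi_*|((0,1])=O(1)$ and $\int_0^1\lambda\,d|\pi_*|=O(1/c)$;
\item the density of $\pi_*$ is $O(1)$ on $[1,\infty)$.
\end{itemize}

Next we make the part on $[0,1]$ positive. On polynomials of degree at most $w$,
consider the functional $\mathcal L(r)=\int_0^1r\,d\pi_*-r(0)/2$. Suppose that
$r\ge0$ on $[0,1]$ and that its maximum there is $1$. Markov's inequality gives
$|r'|\le2w^2$ on $[0,1]$, so $r\ge1/2$ on a subinterval of length $1/(4w^2)$.
Splitting the integral at $w^{-10}$, we obtain
\[
 \mathcal L(r)\ge r(0)\Bigl(\pi_*((0,w^{-10}])-\frac12\Bigr)-O(w^{-8})
    +\frac1{2c}\Bigl(\frac1{4w^2}-w^{-10}\Bigr)>0 .
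\]
By the truncated Hausdorff moment theorem~\cite{Sch17}, a functional that is
nonnegative on all such $r$ is integration against a positive measure $\pi_0$
on $[0,1]$. Let
\[
 \pi_1=\tfrac12\delta_0+\pi_0+\pi_*|_{(1,w^2]} .
\]
This is a positive measure. On $[0,1]$, it has the same moments as $\pi_*$
through degree $w$, and $e^{-\lambda y}$ is within $2^{w+1}/(w+1)!$ of a
polynomial of that degree. The range $\lambda>w^2$ contributes $O(e^{-w^2/2})$.
Hence
\begin{equation}\label{eq:laplace}
 \int e^{-\lambda y}\,d\pi_1(\lambda)=\Psi(z)+O(e^{-w})\qquad(|z|\le1/w).
\end{equation}

Finally we fix the value at $z=0$. By \cref{eq:k-identities},
$k_\lambda'(0)\le2\min\{\lambda,1\}$ for $\lambda\le w^2$. Also
$\pi_*((1,w^2])\le10(\log w)/c=s_0$. Therefore
\[
 \int k_\lambda(0)\,d\pi_1\le\Psi(0)+2s_0+o(1)<\Phi(0).
\]
Add an atom at $w^2$ to obtain a positive measure $\pi$ with
$\int k_\lambda(0)\,d\pi=\Phi(0)=b$. Since $k_\lambda\ge1$, the total mass of
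$\pi$ is at most $3$, and \cref{eq:laplace} still holds for $\pi$. The function
$E=\int k_\lambda\,d\pi-\Phi$ satisfies $E(0)=0$ and $E-E'=O(e^{-w})$ on
$|z|\le1/w$. Thus $E=O(e^{-w})$ on that interval.
\end{proof}

\section{Realizing the mixtures as polyhedral cuts}\label{sec:cuts}

A \emph{cut} is a set $R\subset\R^m$ on which the maximum of finitely many
nonconstant affine functions exceeds a threshold. We call these functions its
\emph{pieces}. The complement of a cut is an intersection of closed halfspaces,
one for each piece. In this section and the next, function norms refer to
$\gamma=\gamma_m$. We write $\kappa=\sqrt w$, we let $\varphi$ be the standard
normal density, and we let $du$ be the uniform probability measure on $S^{m-1}$
when $u$ is a unit vector.

\begin{lemma}\label[lemma]{lem:cuts}
For large $w$ and $b\in\{2,5/2\}$, there is a positive measure $\nu$ on cuts, of
total mass at most $3e^w$, such that:
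\begin{enumerate}
\item[(i)] every cut has $e^{O(w\log w)}$ pieces and satisfies
$\gamma(R)\le e^{-w/200}$;
\item[(ii)] the function $\bar R=\int\one_R\,d\nu(R)$ satisfies
$\norm{\bar R-q_b\circ z}_2=O(e^{-w/200})$;
\item[(iii)] $\nu$ dominates the measure $du\,dr/\varphi(r)$ on the halfspaces
$\{x:\ip ux>r\}$ with $u\in S^{m-1}$ and $r\in[\kappa,\kappa+1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $c$ and $\pi$ from \cref{lem:mixture}. For $a\in\{1,c\}$, let $\alpha_a$ be
the measure $a\kappa e^{a\kappa\theta-aw/2}\,d\theta$ on
$[\kappa/2,3\kappa/2]$. Its mass is at most $e^{aw}$. Given $\lambda$, let
$(\theta_i)$ be a Poisson process of intensity $\lambda\alpha_c$, and let
$v,v_1,v_2,\ldots$ be independent $N(0,I/m)$ vectors. Define the pool $\psi$ and
the cut $R$ by
\[
 \psi(x)=\max\Bigl\{0,\ \max_i\Bigl(\frac{\ip{v_i}x}{\sqrt c}-\theta_i\Bigr)
         \Bigr\},\qquad
 R=\{x:\ip vx+\psi(x)>\theta\}.
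\]
Let $\nu_0$ be the law of $R$ integrated against
$d\pi(\lambda)\,d\alpha_1(\theta)$. Its mass is at most $3e^w$.

\paragraph{The profile.}
Fix $x$ with $z=z(x)\in[-1/w,1/w]$, and put $\sigma^2=|x|^2/m=1+2z/w$. For real
$s$ and $Y\sim N(-s,\sigma^2/a)$, define
\[
 n_a(s)=\int\Prb(Y>\theta)\,d\alpha_a(\theta)
   =e^{-aw/2}\,\E\bigl(e^{a\kappa\min\{Y,3\kappa/2\}}-e^{aw/2}\bigr)_+ .
\]
This function is decreasing in $s$. We claim that
\begin{equation}\label{eq:n}
 n_a(s)\le e^{a(z-\kappa s)}\ \text{ for all }s,\qquad
 n_a(s)\ge(1-e^{-w/200})\,e^{a(z-\kappa s)}\ \text{ for }|s|\le\kappa/4 .
\end{equation}
The upper bound is the identity $e^{-aw/2}\E e^{a\kappa Y}=e^{a(z-\kappa s)}$.
For the lower bound, restrict to $Y\in[5\kappa/8,3\kappa/2]$, where the
integrand is at least $(1-e^{-w/8})e^{a\kappa Y}$. Tilting by $e^{a\kappa Y}$
gives $Y$ the law $N(\kappa\sigma^2-s,\sigma^2/a)$. Its mean lies inside the
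interval, at distance at least $\kappa/9$ from the endpoints. The tilted
probability of the complement is at most $2e^{-w/(162\sigma^2)}$, which proves
\cref{eq:n}.

Given $\lambda$, the mass of the cuts containing $x$ is $\E n_1(-\psi(x))$. For
$s\ge0$ we have $\Prb(\psi(x)>s)=1-e^{-\lambda n_c(s)}$. By the upper bounds in
\cref{eq:n},
\[
 \E n_1(-\psi(x))\le e^z\E e^{\kappa\psi(x)}
 =e^z\Bigl(1+\int_0^\infty\kappa e^{\kappa s}
      \bigl(1-e^{-\lambda n_c(s)}\bigr)ds\Bigr)\le e^zk_\lambda(z).
\]
For the reverse inequality, replace $\psi$ by $\min\{\psi,\kappa/4\}$. Use the
lower bounds in \cref{eq:n} and the concavity of $r\mapsto1-e^{-r}$. The part of
\cref{eq:k} with $u>w/4$ is at most $2w^2e^{-(c-1)w/4}\le e^{-w}$, so
\[
 \E n_1(-\psi(x))\ge(1-e^{-w/200})^2e^z\bigl(k_\lambda(z)-e^{-w}\bigr).
\]
By \cref{lem:mixture}, $\nu_0\{R:x\in R\}=q_b(z)+O(e^{-w/200})$.

The chi-square tail bound gives $\gamma(|z|>1/w)\le2e^{-w^2/2}$. On this
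exceptional set we use $\nu_0\{R:x\in R\}\le3e^w$ and
$\norm{q_b\circ z}_4=O(1)$. Hence (ii) holds for $\nu_0$.

\paragraph{Discarding large cuts.}
Obtain $\nu$ by discarding the outcomes in which $|v|>2$, or the Poisson process
has more than $e^{2cw}$ points, or $\gamma(\psi>\kappa/4)>e^{-w}$. By Markov's
inequality and \cref{eq:n}, for each $\lambda$ these events have total
probability at most
\[
 e^{-m/2}+w^2e^{-cw}+e^w\bigl(2w^2e^{-cw/4}+2e^{-w^2/2}\bigr)\le e^{-3w}.
\]
The discarded mass is at most $3e^{-2w}$, so (ii) is preserved. A remaining cut
has at most $e^{2cw}+1$ pieces. Since $\theta\ge\kappa/2$, it also satisfies
\[
 \gamma(R)\le\gamma\{\ip vx>\kappa/4\}+e^{-w}\le e^{-w/128}+e^{-w}.
\]
This proves (i).

\paragraph{Single halfspaces.}
When $\lambda=0$ we have $\psi=0$, and $R$ is the halfspace with $u=v/|v|$ and
$r=\theta/|v|$. The event $1\le|v|\le5/4$ has probability at least $1/3$, is
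independent of $u$, and is not discarded. Given such a value of $|v|$, the
density of $r$ on $[\kappa,\kappa+1]$ is at least
$\kappa e^{\kappa r-w/2}\ge\kappa e^{(r^2-1)/2}\ge6/\varphi(r)$. Since
$\pi(\{0\})\ge1/2$, this proves (iii).
\end{proof}

Let $\mathcal P\subset L^2(\gamma)$ be the space of polynomials of degree at
most $t$, and let $\Pi$ be the orthogonal projection onto it. The halfspaces in
(iii) allow us to move $\Pi\bar R$ in every direction.

\begin{lemma}\label[lemma]{lem:controls}
There is an absolute constant $C_2$, independent of $c_0\le1$, with the
following property. For every $e\in\mathcal P$ with
$\norm e_2\le\eta:=w^{-C_2t}$, there is a signed measure $\nu_e$ with
$|\nu_e|\le\nu$ and $\int\Pi\one_R\,d\nu_e(R)=e$.
\end{lemma}
\begin{proof}
Write $f\in\mathcal P$ as $\sum_{k\le t}f_k$, where $f_k$ is its component of
Hermite degree $k$. Let $F_k$ be the homogeneous part of $f_k$ of degree $k$.
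For $X\sim\gamma$, the Hermite generating function gives
\[
 \tilde f(u,r):=\E[f(X)\mid\ip uX=r]=\sum_{k\le t}F_k(u)\He_k(r).
\]
Let $\chi(r)=(r-\kappa)(\kappa+1-r)$, and define a symmetric operator $S$ on
$\mathcal P$ by
\[
 \ip{Sf}g=\int\!\!\int_\kappa^{\kappa+1}\chi\,\tilde f\,\tilde g\,dr\,du .
\]

We first bound $S$ from below. Let $P$ be a univariate polynomial of degree at
most $t$ with $\max_{[\kappa,\kappa+1]}|P|=1$. Markov's inequality gives
$|P|\ge1/2$ on a subinterval of length $1/(4t^2)$, so
$\int_\kappa^{\kappa+1}\chi P^2=\Omega(t^{-4})$. Iterating it gives
$|P^{(j)}(\kappa)|\le(2t^2)^j$. Taylor expansion at $\kappa$ then shows that
$\norm P_{L^2(\gamma_1)}\le w^{O(t)}$. Applying these bounds to multiples of
$\tilde f(u,\cdot)$, we obtain
\[
 \ip{Sf}f\ge w^{-O(t)}\sum_k\int F_k(u)^2\,du .
\]
The polynomial $f_k$ is the projection of $F_k$ onto Hermite degree $k$. Hence
\[
 \norm{f_k}_2^2\le\norm{F_k}_2^2=\E|X|^{2k}\int F_k(u)^2\,du
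   \le(m+2t)^t\int F_k(u)^2\,du .
\]
It follows that $\norm{S^{-1}}_{\mathrm{op}}\le w^{O(t)}$.

Now take $f=S^{-1}e$ and set
\[
 a(u,r)=\varphi(r)\,\partial_r\bigl(\chi\tilde f/\varphi\bigr)
       =\partial_r(\chi\tilde f)+r\chi\tilde f .
\]
Conditional expectation is a contraction, so $|F_k(u)|\le\norm f_2$ for unit
$u$. Thus $|a|\le w^{O(t)}\norm e_2\le1$ for $r\in[\kappa,\kappa+1]$, if $C_2$
is large enough. Let $\nu_e$ be the signed measure $a(u,r)\,du\,dr/\varphi(r)$
on the halfspaces of \cref{lem:cuts}(iii). Then $|\nu_e|\le\nu$. Since $\chi$
vanishes at both endpoints,
\[
 \int\one_R(x)\,d\nu_e(R)=\int\frac{\chi\tilde f}\varphi(u,\ip ux)\,
     \one_{\{\kappa\le\ip ux\le\kappa+1\}}\,du .
\]
The inner product of this function with $g\in\mathcal P$ is
$\ip{Sf}g=\ip eg$, as required.
\end{proof}

\section{Matching all low-degree moments exactly}\label{sec:calibration}

Sampling cuts from $p\nu$ matches the desired moments up to an error
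$e^{-O(w)}$, which is only polynomially small in $d$. We remove the error by
varying the sampled cuts continuously.

\begin{proof}[Proof of \cref{thm:gate}]
Let $e_1,\ldots,e_D$ be an orthonormal basis of $\mathcal P$, so that
$D\le(m+1)^t$. Fix $c_0$ so small that $D$, $1/\eta$, and $3^t$ are all at most
$\Theta=e^{w/10^5}$. Gaussian hypercontractivity~\cite{OD14} gives
$\norm f_4\le3^{t/2}\norm f_2$ for $f\in\mathcal P$. By duality,
\begin{equation}\label{eq:hyper}
 \norm{\Pi g}_2\le3^{t/2}\norm g_{4/3}\qquad(g\in L^2(\gamma)).
\end{equation}

\paragraph{Paired lists of cuts.}
For $j\le D$, the measures $\nu_j^\pm=(\nu\pm\nu_{\eta e_j})/D$ are positive and
at most $2\nu/D$. For each of these $2D$ measures, sample an independent Poisson
process of pairs $(R,s)$ with intensity $\nu_j^\pm\otimes ds$, where
$s\in[0,p]$. View each process as a finite list of cuts with arrival times
$0=s_0<s_1<s_2<\cdots$.

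To \emph{run a list to time} $s$, include every cut that has arrived by time
$s$. If $s_i<s<s_{i+1}$, also include the cut that arrives at $s_{i+1}$, with
its threshold raised by $(s_{i+1}-s)/(s-s_i)$. We call it the partial cut. A
level set of a maximum of nonconstant affine functions is Gaussian-null. Hence
the partial cut grows continuously in measure from the empty set to the full
cut.

For $a\in[-1,1]^D$, run list $(j,\pm)$ to time $p(1\pm a_j)/2$, and let
$\mathcal R(a)$ be the union of all included cuts. The map
$a\mapsto\Pi\one_{\mathcal R(a)}$ is continuous. Let $Y_a$ be the sum of the
indicators of the included cuts other than the partial ones. By
\cref{lem:controls},
\begin{equation}\label{eq:response}
 \E\,\Pi Y_a=p\,\Pi\bar R+\frac{p\eta}D\sum_ja_je_j .
\end{equation}

\paragraph{Sampling error.}
In one list, the centered sum of $\Pi\one_R$ over the cuts that have arrived by
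time $s$ is a martingale in $\mathcal P$. By Doob's inequality, \cref{eq:hyper},
and \cref{lem:cuts}, the expected maximum of its squared norm is at most
\[
 \frac{8p}D\,3^t\int\gamma(R)^{3/2}\,d\nu
 \le\frac{8p}D\,3^te^{-w/400}\norm{\bar R}_1
 =O\Bigl(\frac{p\,3^te^{-w/400}}D\Bigr).
\]
Sum the square roots over the $2D$ lists and use $p\ge e^{-w/500}$. This gives
\begin{equation}\label{eq:sampling}
 \E\sup_a\norm{\Pi Y_a-\E\,\Pi Y_a}_2
   =O\bigl(\Theta\sqrt p\,e^{-w/800}\bigr)=O\bigl(\Theta pe^{-w/4000}\bigr).
\end{equation}

\paragraph{Union versus sum.}
Let $Y(x)$ count all sampled cuts that contain $x$. It is a Poisson variable of
mean $2p\bar R(x)$. For every $a$ we have
$0\le Y_a-\one_{\{Y_a\ge1\}}\le(Y-1)_+$. Moreover,
\[
 \E(Y(x)-1)_+^{4/3}\le\E[Y(x)(Y(x)-1)]=4p^2\bar R(x)^2 .
\]
By \cref{eq:hyper}, Jensen's inequality, and $p\le e^{-w/1000}$,
\begin{equation}\label{eq:union}
 \E\sup_a\norm{\Pi(Y_a-\one_{\{Y_a\ge1\}})}_2
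   =O(\Theta p^{3/2})=O\bigl(\Theta pe^{-w/2000}\bigr).
\end{equation}
The partial cuts cover a set of measure at most $2De^{-w/200}$. By
\cref{eq:hyper}, for every $a$,
\begin{equation}\label{eq:partial}
 \norm{\Pi(\one_{\mathcal R(a)}-\one_{\{Y_a\ge1\}})}_2
   =O\bigl(\Theta^2e^{-3w/800}\bigr)=O\bigl(\Theta^2pe^{-w/4000}\bigr).
\end{equation}

\paragraph{Solving the moment equations.}
The expected number of sampled cuts is at most $6pe^w$. By Markov's inequality,
we can fix an outcome with at most $e^w$ cuts in which each supremum in
\cref{eq:sampling,eq:union} is at most ten times its expectation. Write
$r=1-e^{-p\,q_b\circ z}$. By \cref{lem:cuts}(ii),
$\norm{p\bar R-r}_2=O(pe^{-w/200}+p^2)$. Combining this with
\cref{eq:response,eq:sampling,eq:union,eq:partial} gives
\[
 \Pi\one_{\mathcal R(a)}-\Pi r=\frac{p\eta}D\sum_j\bigl(a_j+E_j(a)\bigr)e_j,
\]
where $E=(E_1,\ldots,E_D)$ is continuous and
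\[
 \sup_a|E(a)|=O\bigl(\Theta^4e^{-w/4000}\bigr)=o(1).
\]
The map $a\mapsto-E(a)$ sends $[-1,1]^D$ into itself. By Brouwer's theorem it
has a fixed point $a^*$, and there $\Pi\one_{\mathcal R(a^*)}=\Pi r$. The
complement $G$ of $\mathcal R(a^*)$ therefore satisfies \cref{eq:contact}. It is
the complement of a union of at most $e^w$ cuts with $e^{O(w\log w)}$ pieces
each, and so is an intersection of $e^{O(w\log w)}$ closed halfspaces.
\end{proof}

\end{document}
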